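\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{Throughput Capacity of Information-Centric Networks with Independent Random Caching:\\ A Constant-Factor Formula over All Unicast Routings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a wireless information-centric network, any node that currently caches a content can serve it. Azimdoost, Westphal and Sadjadpour derived the throughput of two discovery rules in such networks, for a fixed catalog and from loads averaged over the cache states. We determine, up to constant factors, the best common rate over all discovery and unicast routing rules in the cache state that actually occurs. We use the protocol model with a common transmission range, on a grid or a random network with one server. Copies are located uniformly at random, independently for different contents, and each content is missing from a constant fraction of the nodes. The catalog size, the popularities and the numbers of copies are otherwise arbitrary. With high probability, the inverse capacity has the order of a sum of five explicit terms. One centralized mechanism attains this rate together with order-optimal expected hop count. For a fixed catalog on the grid, with smallest presence probability $\rho\ge(\ln n)/n$, the capacity is $\Theta(\min\{\rho,\sqrt{\rho/\ln n}\})$, and using the nearest copy loses an unbounded factor. If loads are averaged as in the earlier work, the optimum in this case is $\Theta(\sqrt\rho)$, against $\Theta(\rho)$ for the better of the two earlier rules.
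\end{abstract}

\section{Introduction}

An information-centric network (ICN) lets its nodes keep copies of what they download and serve these copies to others. The copies expire and reappear, so their locations are random. The network can still decide which copy answers a request and which path the data takes. This paper asks how much throughput the best such decisions give.

Our starting point is the capacity theorem of Azimdoost, Westphal and Sadjadpour \cite[Theorem~3]{AWS}. There, $n$ nodes and a server share a fixed catalog, and each cache holds content $k$ with probability $\rho_k$. Let $\rho=\min_k\rho_k$. On a grid, searching along the path to the server gives a rate of order $\max\{1/n,\rho^2\}$, and using the nearest copy gives $\max\{1/n,\rho\}$. In a random network with range $r$, path search gives $\max\{1/n,\min\{1/(nr^2),\rho^2nr^2\}\}$. These orders come from expected link loads. Three questions remain.
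\begin{enumerate}
\item What rate can every user be given in a typical cache state, if all discovery and routing rules are allowed and the catalog may grow with $n$?
\item Does the best rate require a larger latency?
\item Are the orders above optimal under the expected-load criterion that produced them?
\end{enumerate}

Three theorems answer these questions up to constant factors.\footnote{We write $f\asymp g$ for $f=\Theta(g)$. Outside the fixed-catalog and Zipf examples, implied constants depend only on the parameters $\Delta$ and $\delta$ of Section~\ref{sec:prelim}. All statements are for sufficiently large $1/r$.} They concern uncoded unicast delivery in the protocol model with a common range. They assume that contents are placed uniformly and independently, and that no content is cached almost everywhere. Theorem~\ref{thm:main}, the main result, gives the capacity with high probability for all popularities and copy numbers in this model. Theorem~\ref{thm:lat} shows that the same mechanism has order-optimal expected hop count. Theorem~\ref{thm:mean} gives the optimum under the expected-load criterion, which can exceed the orders in \cite{AWS} by a power of $n$.

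The difficult part is to avoid logarithmic losses in Theorem~\ref{thm:main}. Copies of different contents may cluster and overload their surroundings. Regions without copies occur at many scales, and the traffic they cause may add up. We handle the first problem by choosing which copies to use, and the second by steering long routes around small congested squares.

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:prelim} describes the model and our mechanism. Section~\ref{sec:thm} contains the theorems, Section~\ref{sec:disc} two examples, and Section~\ref{sec:concl} the conclusion. The lemmas are proved in the Appendix.

\section{Related Work}\label{sec:related}

The protocol model and the hop-counting converse are due to Gupta and Kumar \cite{GK}. Much of the work on caching in such networks treats the placement as a design variable. Gitzenis, Paschos and Tassiulas \cite{GPT} bound the link load on a grid by the mean distance to a copy, and construct periodic placements scale by scale. Capacity laws for designed placements and Zipf-type popularities appear in \cite{Jeon,QC,LJM}. Among these, Lee, Ji and Molisch \cite{LJM} obtain matching orders in a physical model, allowing outage and averaging each user's rate over the placement. Cooperative transmission is studied in \cite{LLC}. We take the placement as given and serve every user, so our theorems do not replace these results.

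Apart from \cite{AWS}, the closest work is that of Mahdian and Yeh \cite{MY}. They use our placement law and serve each request from the nearest holder. Their inverse throughput consists of the first two terms of \eqref{eq:main} below, which describe the expected load of a cell, and their delay is the quantity in Theorem~\ref{thm:lat}. Our Theorem~\ref{thm:mean} is a modest extension of their formula to a network with a server and random copy numbers. Theorem~\ref{thm:main} shows that a common rate in a fixed cache state is limited by three further terms, and by nothing else.

Niesen, Shah and Wornell \cite{NSW} treat arbitrary placements in a Gaussian fading network. For path-loss exponents above six, they characterize the capacity region within a factor $n^{o(1)}$ by a linear program on a dyadic tree. They also show that the nearest cache can be a very poor choice. Pourmiri, Jafari Siavoshani and Shariatpanahi \cite{PSS} prove that nearest-copy service on a grid can put a logarithmic load on some holder, and they reduce this load by offering two choices. They do not bound the load on relays. We know of no earlier constant-factor formula for a given random placement with arbitrary popularities and copy numbers.

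We borrow the dyadic tree from \cite{MMVW,NSW} and the use of random intermediate positions from \cite{VB,MMVW}. In general, routing on a mesh through such a tree costs a logarithmic factor. Our zones come from a standard dyadic stopping rule. The new steps are the selection rule of Lemma~\ref{lem:select}, the detours of Lemma~\ref{lem:route}, and the estimate in Lemma~\ref{lem:coarse} that makes these detours possible.

\section{Preliminaries}\label{sec:prelim}

\subsection{Network Model}

There are $n$ nodes in the unit square. A node can send $W$ bits per second to one receiver within distance $r$. The transmission succeeds if every other active transmitter is at distance at least $(1+\Delta)r$ from the receiver, where $\Delta>0$ is fixed. Put $\nu=nr^2$. We cut the square into $N\times N$ equal cells, with $N=2^h$, and put $b=n/N^2$.

\subsubsection{Grid Network}
The nodes form a centered $\sqrt n\times\sqrt n$ lattice with spacing $r=1/\sqrt n$, so $\nu=1$. We take $\sqrt n/2<N\le\sqrt n$. A cell then has one or two nodes along each side.

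\subsubsection{Random Network}
The nodes are independent and uniform, $r\to0$, and $\nu\ge c_0\ln n$ for a large absolute constant $c_0$. We take $3\le rN<6$. By the Chernoff bound, property (P1) below holds with probability tending to one. We fix node positions for which it holds, and all later probabilities refer to the caches.

In both networks $N\asymp1/r$ and $b\asymp\nu$, and the following hold.
\begin{itemize}
\item[(P1)] Each cell has between $b/4$ and $4b$ nodes.
\item[(P2)] Two nodes in the same cell, or in cells sharing a side, are joined by at most four hops inside these cells.
\item[(P3)] One hop moves by at most six rows and six columns of cells.
\end{itemize}
Successful simultaneous transmitters are at least $\Delta r$ apart. Hence in any schedule the nodes of one cell transmit at total rate $O(W)$. Conversely, a constant number of colors suffices to keep cells of equal color more than $(2+\Delta)r$ apart. By activating the colors in turn, we can schedule any traffic in which each cell transmits at most a small constant times $W$.

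The catalog has $m$ contents with popularities $\alpha_k>0$, where $\sum_k\alpha_k=1$. Both $m$ and the $\alpha_k$ may depend on $n$. A server with all contents is attached to an arbitrary fixed node. Let $H_k$ be the set of nodes that cache content $k$. These nodes and the server are its \emph{holders}. Put
\[
X_k=|H_k|,\qquad q_k=\frac{X_k+1}{n},\qquad \lambda_k=bq_k=\frac{X_k+1}{N^2}.
\]
For a set $I$ of contents, $\alpha(I)$, $q(I)$ and $\lambda(I)$ denote sums over $I$.

At rate $\gamma$, each node demands $\gamma\alpha_k$ bits per second of content $k$. A holder meets its own demand for free. Other demands may be split among holders and paths. As in \cite{AWS}, each download is a separate uncoded flow, and discovery traffic is neglected.

It is convenient to route between cells. A \emph{cell routing} delivers an amount $\alpha_k$ of each content $k$ to each cell. It uses simple paths of side-adjacent cells that start in a cell with a holder, and a path may be a single cell. Let $\mathrm{load}(x)$ be the total amount on paths that contain the cell $x$. By (P1) and (P2), a path of $t$ cells gives a route of at most $4t$ hops, and at rate $\gamma$ the cell $x$ transmits at most $32b\gamma\,\mathrm{load}(x)$. A cell routing therefore achieves
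\begin{equation}\label{eq:cell}
\gamma=\Omega\Big(\frac{W}{b\max_x\mathrm{load}(x)}\Big).
\end{equation}

\subsection{Content Discovery Algorithm}\label{sec:alg}

A \emph{mechanism} is any rule that assigns holders and paths to the demands, given the sets $H_k$. Path-wise discovery and expanding ring search \cite{AWS} are examples. Our converse bounds cover all mechanisms. For achievability we use the following centralized one.

A \emph{square of level $j$} is a member of the dyadic partition of the cell array into $2^j\times2^j$ subarrays, for $0\le j\le h$. The squares form a tree under inclusion. Let $Q_j(x)$ be the square of level $j$ that contains the cell $x$.

Fix $K=1000$. Let $R_k$ be the least $R\in\{1,2,4,\dots\}$ with $\lambda_kR^2\ge K$, or $N$ if that is smaller. Then $\lambda_kR_k^2\ge1$, and
\begin{equation}\label{eq:R}
\lambda_kR_k^2\ge K\ \text{ if }R_k<N,\qquad \lambda_kR_k^2<4K\ \text{ if }R_k>1.
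\end{equation}
The $M_k=N^2/R_k^2$ squares of side $R_k$ are the \emph{blocks} of content $k$. Each block demands $w_k=\alpha_kR_k^2$. Put $w=\max_kw_k$.

A content is \emph{cached} if $X_k\ge1$. A cached content is \emph{rare} if $R_k\ge N^{3/4}$, and \emph{common} otherwise. Let $a_j$ be the total popularity of the common contents with $R_k=2^j$. Define
\begin{equation}\label{eq:d}
d_{h+1}=0,\qquad d_j=\tfrac32d_{j+1}+a_j+w4^{-j}\quad(0\le j\le h).
\end{equation}

\subsubsection{Choosing Representatives}
Process the cached contents in a fixed order of non-increasing $R_k$. For each content, certain cells are \emph{open}. A block is \emph{good} if one of its open cells contains a node of $H_k$. One such node, chosen by a fixed rule, is the \emph{representative} of the block.

For a rare content all cells are open. Each representative of a common content $k$ leaves a weight $w_k$ in its cell. A square of level $j$ is \emph{full} if the weight left in it by earlier contents exceeds $\frac32d_{j+1}4^j$. A cell is open for a common content $k$ if it lies in no full square of side less than $R_k$.

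\subsubsection{Forming Zones}
A square of side at least $R_k$ is \emph{poor} for $k$ if fewer than half of its blocks are good. Content $k$ \emph{fails} if the whole array is poor. Otherwise, start from the whole array, and keep splitting any square of side greater than $R_k$ that has no poor child. The resulting squares are the \emph{zones} of $k$. The representatives in a zone share equally the demand of each of its cells. No zone is poor, so each representative supplies at most $2w_k$ in total.

\subsubsection{Handling Exceptions}
If a rare content fails, its $X_k$ copies share equally the demand of every cell. Each supplies $\alpha_kN^2/X_k\le2\alpha_k/\lambda_k\le2w_k$. The server supplies the failed common contents and the uncached contents along shortest cell paths. The paths for all other traffic are chosen in the proof of Theorem~\ref{thm:main}.

\subsection{Content Distribution in Steady-State}

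In the \emph{steady-state model} of \cite{AWS}, each node caches content $k$ with probability $\rho_k$, independently over nodes and contents. Given the counts $X_k$, the sets $H_k$ are then independent and uniform among the sets of $X_k$ nodes. We call this conditional law the \emph{fixed-count model}.

Fix $\delta\in(0,1/2)$. Theorems~\ref{thm:main} and~\ref{thm:lat} hold in the fixed-count model whenever
\begin{equation}\label{eq:delta}
0\le X_k\le(1-\delta)n\quad\text{for all }k.
\end{equation}
They apply to the steady-state model by conditioning. There, \eqref{eq:delta} holds with probability tending to one if all $\rho_k\le1-2\delta$ and $\ln m=o(n)$.

\subsection{Performance Indices}

\subsubsection{Throughput Capacity}
For given sets $H_k$, $\gamma_{\max}$ is the supremum of the rates at which all demands can be routed and scheduled.

\subsubsection{Average Latency}
This is the number of hops of a download, averaged over nodes, contents and paths in proportion to the demand. Queueing is not counted.

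\subsubsection{Mean-Load Capacity}
In the steady-state model, $\bar\gamma_{\max}$ is the supremum of the rates at which some mechanism keeps the \emph{expected} transmission rate of each cell at most $W$. Up to constants, this is the test applied in \cite[Lemmas~3 and~4]{AWS}. A rate that passes it need not be achievable in a typical cache state.

\section{Theorem Statements and Proofs}\label{sec:thm}

\begin{theorem}\label{thm:main}
Consider either network in the fixed-count model, with any catalog size, any popularities, and any counts satisfying \eqref{eq:delta}. With probability $1-O(r)$,
\begin{align}
\frac{W}{\gamma_{\max}}\asymp{}&\nu+\sqrt\nu\sum_k\frac{\alpha_k}{\sqrt{q_k}}+\max_k\frac{\alpha_k}{q_k}+n\!\!\sum_{k:X_k=0}\!\!\alpha_k\nonumber\\
&+\sqrt{\nu\ln(1/r)}\,\max_{I\ne\emptyset}\frac{\alpha(I)}{\sqrt{q(I)}}.\label{eq:main}
\end{align}
\end{theorem}

In order, the terms account for local interference, the distance to a copy, the output of the holders, the output of the server, and the worst region in which a whole set $I$ of contents is missing. To express them in cell units, put $L=\ln N$ and
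\begin{gather*}
A=\sum_k\frac{\alpha_k}{\sqrt{\lambda_k}},\quad B=\max_k\frac{\alpha_k}{\lambda_k},\quad S=N^2\!\!\sum_{k:X_k=0}\!\!\alpha_k,\\
\beta=\max_{I\neq\emptyset}\frac{\alpha(I)}{\sqrt{\lambda(I)}},\qquad F=\beta\sqrt L.
\end{gather*}
Let $\Gamma=1+A+B+S+F$. The right side of \eqref{eq:main} has the order of $b\Gamma$. By \eqref{eq:R},
\begin{equation}\label{eq:Abar}
\bar A:=\sum_k\alpha_kR_k\le1+2\sqrt KA,\qquad w\le1+4KB.
\end{equation}

The proof uses seven lemmas, stated for the fixed-count model. The first two give the converse.

\begin{lemma}\label{lem:hops}
If $X_k\le(1-\delta)n$, then for every $H_k$ the hop distance to the nearest holder of $k$, averaged over the nodes, is $\Omega(1+\lambda_k^{-1/2})$.
\end{lemma}

\begin{lemma}\label{lem:conv}
Under \eqref{eq:delta}, $\gamma_{\max}=O(W/(b\Gamma))$ with probability at least $1-1/N$.
\end{lemma}

The next lemma is deterministic. It says that the selection rule prevents clustering and still leaves room for every content.

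\begin{lemma}\label{lem:select}
The common contents with $R_k\ge2^j$ leave total weight at most $d_j4^j$ in each square of level $j$. For every cached content, at least a third of the cells of each block are open. Moreover, $\sum_j2^jd_j\le4\bar A+8w$.
\end{lemma}

For a cached content $k$ and a square $Q$ of level $j$ with $2^j>R_k$, let $E_k(Q)$ be the event that $k$ does not fail and that $Q$ is contained in one of its zones. Put $y_{kj}=\lambda_k4^j/K$. For these levels \eqref{eq:R} gives $y_{kj}\ge4^j/R_k^2\ge4$, so
\begin{equation}\label{eq:sum}
\sum_{j:\,R_k<2^j\le N}2^je^{-y_{kj}}\le R_k\sum_{i\ge1}2^ie^{-4^i}\le R_k.
\end{equation}

\begin{lemma}\label{lem:zone}
Condition on the sets $H_l$ of the contents processed before the cached content $k$. Then $k$ fails with probability at most $e^{-M_k}$. For any $t$ distinct squares of one level $j$ with $2^j>R_k$, the probability that $E_k(Q)$ holds for all of them is at most $e^{-2ty_{kj}}$.
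\end{lemma}

For $Q$ of level $j$, define
\[
Z(Q)=2^j\sum_k\alpha_k\ind_{E_k(Q)},\qquad \mu_j=2^j\sum_k\alpha_ke^{-y_{kj}},
\]
where both sums run over the cached contents with $R_k<2^j$. By \eqref{eq:sum}, $\sum_j\mu_j\le\bar A$.

Let $J=\lceil\log_2L\rceil$ and $T\ge0$. A function $g$ from the squares to $[0,T]$ is \emph{$T$-sparse} if it vanishes above level $J$ and has the following property. For each square $P$ of level at most $J$ and each $i\ge1$, at most $2^{i/2}$ of the descendants $Q$ lying $i$ levels below $P$ have $g(Q)>T/i^2$.

\begin{lemma}\label{lem:coarse}
With probability $1-O(1/N)$, both of the following hold.
\begin{itemize}
\item[(a)] $\sum_{j>J}Z(Q_j(x))\le2\bar A+6KB$ for every cell $x$.
\item[(b)] The function $g_0$ that equals $(Z(Q)-\mu_j)^+$ on levels $j\le J$, and zero above, is $100\sqrt KF$-sparse.
\end{itemize}
\end{lemma}

The rare contents contribute through
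\begin{align*}
Y(x)&=\sum_{k\text{ rare}}w_k\sum_{j:\,2^j\le R_k}2^{-j}|H_k\cap Q_j(x)|,\\
V&=\sum_{k\text{ rare, failed}}\alpha_kN^2/R_k.
\end{align*}

\begin{lemma}\label{lem:rare}
With probability $1-O(1/N)$, we have $V+\max_xY(x)=O(\bar A+w)$, and the failed common contents have total popularity at most $N^{-2}$.
\end{lemma}

The last lemma is again deterministic. Consider any traffic between given pairs of cells. Each pair determines a path in the tree of squares. For $Q$ of level $j$, let $\psi(Q)$ be $2^{-j}$ times the amount of traffic whose tree path contains $Q$.

\begin{lemma}\label{lem:route}
Suppose that $\psi\le f+g$, where $f\ge0$ and $g$ is $T$-sparse. Then the traffic can be routed so that
\[
\mathrm{load}(x)\le10\sum_{j=0}^hf(Q_j(x))+90T\quad\text{for all }x.
\]
In this routing, traffic between two cells of a square of side $\ell$ uses paths of at most $8\ell$ cells.
\end{lemma}

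Thus $g$ is paid for only once, although it may have size $T$ on each of $J+1$ levels.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:conv} and \eqref{eq:cell}, it suffices to find a cell routing with maximum load $O(\Gamma)$. Use the mechanism of Section~\ref{sec:alg}, and assume the conclusions of Lemmas~\ref{lem:coarse} and~\ref{lem:rare}. The traffic assigned to the server has total amount at most $S+1$, so it adds at most this much to any load.

We bound $\psi$ for the remaining traffic. Let $Q$ have level $j$. A tree path through $Q$ has an endpoint in $Q$. There are four contributions to $\psi(Q)$.
\begin{itemize}
\item[(i)] A content with $R_k\ge2^j$ contributes at most $\alpha_k2^j$ through destinations in $Q$.
\item[(ii)] Through sources in $Q$, the common contents with $R_k\ge2^j$ together contribute at most $2^{j+1}d_j$, by Lemma~\ref{lem:select}. A rare content with $R_k\ge2^j$ contributes at most $2w_k2^{-j}|H_k\cap Q|$.
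\item[(iii)] A failed rare content with $R_k<2^j$ contributes at most $\alpha_kN^22^{-j}$.
\item[(iv)] A content with $R_k<2^j$ that has not failed uses $Q$ only if $E_k(Q)$ holds. Its demand in $Q$ is $\alpha_k4^j$, and its supply from $Q$ is at most $2\alpha_k4^j$. These contents together contribute at most $3Z(Q)$.
\end{itemize}
Let $f_0(Q)$ be the sum of the bounds in (i)--(iii). For every $x$,
\[
\sum_jf_0(Q_j(x))\le2\bar A+2\sum_j2^jd_j+2Y(x)+V=O(\bar A+w).
\]
Set $f=f_0+3\mu_j$ on levels $j\le J$ and $f=f_0+3Z$ on higher levels, and set $g=3g_0$. Then $\psi\le f+g$, and $g$ is $300\sqrt KF$-sparse. Lemmas~\ref{lem:coarse}(a) and~\ref{lem:route} give maximum load $O(\bar A+w+B+F)$. By \eqref{eq:Abar}, the total load is $O(\Gamma)$.

The excluded event has probability $O(1/N)=O(r)$. On it, we complete the definition of the mechanism by applying Lemma~\ref{lem:route} with $f=\psi$, $g=0$ and $T=0$.
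\end{IEEEproof}

\begin{theorem}\label{thm:lat}
Under the assumptions of Theorem~\ref{thm:main}, put
\[
D=1+\sum_k\frac{\alpha_k}{\sqrt{\nu q_k}}.
\]
Every mechanism has average latency $\Omega(D)$ in every cache state. The mechanism that attains \eqref{eq:main} has expected average latency $O(D)$.
\end{theorem}

\begin{IEEEproof}
We have $D\asymp1+A$, so the lower bound is Lemma~\ref{lem:hops}. For the upper bound, fix a cell $x$ and a content $k$. If $k$ is uncached, then $R_k=N$ and its path to $x$ has at most $2R_k$ cells.

Suppose that $k$ is cached. If it does not fail, its paths to $x$ have length at most eight times the side of the zone containing $x$. By Lemma~\ref{lem:zone} and \eqref{eq:sum}, this case contributes at most $16R_k$ to the expected length. Failure contributes at most
\[
8Ne^{-M_k}=8R_k\sqrt{M_k}e^{-M_k}\le8R_k.
\]
By (P1), (P2) and \eqref{eq:Abar}, the expected average latency is $O(\bar A)=O(D)$.
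\end{IEEEproof}

\begin{theorem}\label{thm:mean}
Consider either network in the steady-state model, with any catalog size, any popularities, and $0\le\rho_k\le1-\delta$ for all $k$. Then
\[
\frac{W}{\bar\gamma_{\max}}\asymp\nu+\sqrt\nu\sum_k\frac{\alpha_k}{\sqrt{\rho_k+1/n}}+n\sum_k\alpha_k(1-\rho_k)^n.
\]
\end{theorem}

\begin{IEEEproof}
Put $\bar\lambda_k=\E\lambda_k=b(\rho_k+1/n)$. For each $k$, the inequalities of Markov and Chebyshev show that $\lambda_k\le4\bar\lambda_k$ and $X_k\le(1-\delta/2)n$ hold together with probability at least $1/2$. By Lemma~\ref{lem:hops}, the expected total transmission rate is
\[
\Omega\Big(n\gamma\Big(1+\sum_k\alpha_k\bar\lambda_k^{-1/2}\Big)\Big).
\]
It may not exceed $WN^2$. Also, the server transmits at expected rate at least $\gamma(n-1)\sum_k\alpha_k(1-\rho_k)^n$. This proves the converse.

For achievability, treat every cached content as rare, and use Lemma~\ref{lem:route} with $f=\psi$, $g=0$ and $T=0$. All cells are now open, so the proof of Lemma~\ref{lem:zone} still applies. Condition on the counts. We claim that a cached content contributes $O(\alpha_kR_k)$ to $\E\sum_j\psi(Q_j(x))$.

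Items (i), (iii) and (iv) above contribute at most $2\alpha_kR_k$, $\alpha_kR_kM_ke^{-M_k}$ and $3\alpha_kR_k$, respectively. For item (ii), (P1) gives $\E|H_k\cap Q_j(x)|\le4\lambda_k4^j$. If $R_k>1$, this item therefore contributes at most $16w_k\lambda_kR_k\le64K\alpha_kR_k$. If $R_k=1$, only $j=0$ occurs. The cell $x$ then supplies at most $2\alpha_k$ unless $k$ fails, and failure adds at most $\alpha_kN^2e^{-N^2}$ in expectation. The claim follows.

Adding the server traffic and averaging over the counts gives $\E\,\mathrm{load}(x)=O(1+\E A+\E S)$. For a binomial variable with $\rho_k>0$,
\[
\E\frac1{X_k+1}=\frac{1-(1-\rho_k)^{n+1}}{(n+1)\rho_k}\le\frac{2}{n\rho_k+1},
\]
and the final bound also holds for $\rho_k=0$. Jensen's inequality gives $\E\lambda_k^{-1/2}\le\sqrt2\,\bar\lambda_k^{-1/2}$. Finally, $\E S=N^2\sum_k\alpha_k(1-\rho_k)^n$. The cell $x$ transmits at most $32b\gamma\,\mathrm{load}(x)$, which gives the stated rate.
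\end{IEEEproof}

\section{Discussion}\label{sec:disc}

The first example compares our results with \cite{AWS} in the setting of that paper. The second shows the effect of cache lifetime when the catalog grows. We take $W=1$.

\subsection{Example 1}
\subsubsection{Network Model}
Use the steady-state model with $m$ and the $\alpha_k$ fixed. Suppose that all $\rho_k\le1-2\delta$ and that $\rho=\min_k\rho_k\ge(\ln n)/n$. With probability tending to one, $X_k\asymp n\rho_k$ for every $k$.

\subsubsection{Results}
Theorem~\ref{thm:mean} gives $\bar\gamma_{\max}\asymp\min\{1/\nu,\sqrt{\rho/\nu}\}$. On the grid with $\rho=n^{-1/2}$, for instance, this is $n^{-1/4}$. The two rules of \cite{AWS} give $n^{-1}$ and $n^{-1/2}$ under the same criterion.

Theorem~\ref{thm:main} gives, with probability tending to one,
\[
\frac1{\gamma_{\max}}\asymp\nu+\frac1\rho+\sqrt{\frac{\nu\ln(1/r)}{\rho}}.
\]
On the grid, $\gamma_{\max}\asymp\min\{\rho,\sqrt{\rho/\ln n}\}$. For constant $\rho$, expected loads suggest a constant rate, but the rate available to all users in a typical state is $\Theta(1/\sqrt{\ln n})$.

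Nearest-copy service does not attain this capacity on the grid. The reason is a large Voronoi cell, as in \cite{PSS}. Take a content $k$ with $\rho_k=\rho$, and put
\[
\ell=\Big\lceil\sqrt{\delta\ln(n\rho)/(200\rho)}\,\Big\rceil.
\]
The grid contains $\Omega(n\rho/\ln(n\rho))$ disjoint patches of $5\ell\times5\ell$ nodes that avoid the server. Consider the event that a patch has exactly one copy, and that this copy lies in its central $\ell\times\ell$ part. Its probability is
\[
\ell^2\rho(1-\rho)^{25\ell^2-1}\ge e^{-25\rho\ell^2/\delta}\ge(n\rho)^{-1/2}.
\]
The patches are independent, so one of them has this property with probability tending to one. Its copy is the unique nearest holder for all $\ell^2$ central nodes. Hence $\gamma\alpha_k(\ell^2-1)\le1$, and $\gamma=O(\rho/\ln(n\rho))$. Our mechanism is better by a factor $\Omega(\min\{\ln(n\rho),\sqrt{\ln n}\})$, which tends to infinity.

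\subsection{Example 2}
\subsubsection{Network Model}
On the grid, use the edge caches with exponential timers of \cite[Section~V-A]{AWS}. Let $\tau\le1$ be the mean lifetime times a user's total request rate, regarded as a given parameter. Then $\rho_k=\tau\alpha_k/(1+\tau\alpha_k)$. The catalog may grow, subject to $n\tau\min_k\alpha_k\ge C\ln n$ for a large absolute constant $C$. By the Chernoff bound, with probability tending to one, $X_k\asymp n\tau\alpha_k$ and $X_k\le3n/4$ for all $k$.

\subsubsection{Results}
Theorem~\ref{thm:main} becomes
\[
\gamma_{\max}\asymp\min\Big\{\tau,\frac{\sqrt\tau}{G}\Big\},\qquad G=\sum_k\sqrt{\alpha_k}+\sqrt{\ln n}.
\]
Capacity grows linearly with the lifetime up to $\tau\asymp G^{-2}$, because the holders are the bottleneck. Beyond that point it grows as the square root. For Zipf popularities with a fixed exponent $\sigma$, the sum $\sum_k\sqrt{\alpha_k}$ has order $\sqrt m$ if $0\le\sigma<1$, order $m^{1-\sigma/2}$ if $1<\sigma<2$, and order one if $\sigma>2$. In the last case, regions without copies determine $G$, whatever the size of the catalog.

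\section{Conclusion And Future Work}\label{sec:concl}

For independent uniform placements satisfying \eqref{eq:delta}, five bottlenecks determine the unicast capacity in the protocol model up to constant factors. A single mechanism meets all five bounds with high probability, and its expected hop count has the optimal order.

This mechanism needs to know the cache state, and we have not given a distributed version. Our model also excludes the dependence created by hard cache-size limits or by on-path caching. Finally, $\gamma_{\max}$ concerns one cache state. Users who can wait for the caches to change may obtain more, and it would be useful to know how the capacity depends on the waiting time.

\appendix

\begin{IEEEproof}[Proof of Lemma~\ref{lem:hops}]
At least $\delta n-1$ nodes need one hop or more, so the average is $\Omega(1)$. This suffices unless $t:=\lambda_k^{-1/2}/40\ge1$. In that case, (P1) and (P3) show that at most $4b(13t)^2$ nodes are within $t$ hops of a given holder. There are at most $\lambda_kN^2$ holders. So at most $676t^2\lambda_kn<n/2$ nodes are within $t$ hops of any holder.
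\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:conv}]
Let $\gamma$ be achievable. The network transmits at total rate $O(WN^2)$, so Lemma~\ref{lem:hops} gives $n\gamma(1+A)=O(WN^2)$. The holders of $k$ must supply at least $\delta n-1$ other nodes, so $\gamma\alpha_k(\delta n-1)\le W(X_k+1)$. Only the server has the uncached contents, so $\gamma(n-1)S/N^2\le W$. Together,
\[
b\gamma(1+A+B+S)=O(W).
\]

It remains to treat $F$. Let $I$ attain $\beta$, and put $\epsilon=\delta/32$. If $\lambda(I)\ge\epsilon L$, then $F\le\epsilon^{-1/2}$. If $\lambda(I)\le1/L$, then $\alpha(I)\le B\lambda(I)$ gives $F\le B$. Otherwise, choose a power of two $\ell$ with
\[
\epsilon L/4<\lambda(I)\ell^2\le\epsilon L.
\]
Then $1\le\ell\le L$. Call a square of side $\ell$ a \emph{hole} if it contains no holder of any content in $I$.

A given set of $u\le\delta n/2$ nodes misses $H_k$ with probability
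\begin{equation}\label{eq:void}
\prod_{i=0}^{u-1}\Big(1-\frac{X_k}{n-i}\Big)\ge\exp\Big(-\frac{4uX_k}{\delta n}\Big).
\end{equation}
Here we used $X_k/(n-i)\le\min\{1-\delta/2,\,2X_k/n\}$ and $-\ln(1-z)\le z/(1-z)$. A square of side $\ell$ has at most $4b\ell^2\le\delta n/4$ nodes. If it avoids the server, it is therefore a hole with probability at least $e^{-16\ell^2\lambda(I)/\delta}\ge N^{-1/2}$.

The factors in \eqref{eq:void} are non-increasing in $i$, so the hole events of two distinct squares have nonpositive covariance. The number of holes thus has variance at most its mean. The mean is at least $(N^2/L^2-1)N^{-1/2}\ge N$. By Chebyshev's inequality, a hole exists with probability at least $1-1/N$.

A hole must receive at least $\gamma\alpha(I)b\ell^2/4$ bits per second from outside. By (P3), only $O(\ell)$ outside cells can transmit into it. Hence $b\gamma\ell\alpha(I)=O(W)$. Since $\ell\alpha(I)\ge\sqrt\epsilon F/2$, the lemma follows.
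\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:select}]
Let $Q$ have level $j$. The common contents with $R_k>2^j$ are processed before those with $R_k=2^j$. Each of the former puts at most one representative in $Q$, and only if $Q$ is not full. They leave at most $\frac32d_{j+1}4^j+w$ in total. The latter add at most $a_j4^j$. By \eqref{eq:d}, the sum is at most $d_j4^j$.

Now let $k$ be common with $R_k=2^j$, and let $P$ be one of its blocks. All earlier contents have block side at least $2^j$. So $P$ has weight at most $d_j4^j$ when $k$ is processed. A full square of level $i<j$ has weight per cell greater than $\frac32d_{i+1}\ge\frac32d_j$. The maximal such squares in $P$ are disjoint, so they cover at most two thirds of $P$. The remaining cells are open. For a rare content all cells are open.

Finally, \eqref{eq:d} gives $d_j=\sum_{i=j}^h(3/2)^{i-j}(a_i+w4^{-i})$. Therefore
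\[
\sum_j2^jd_j=\sum_i2^i(a_i+w4^{-i})\sum_{j\le i}(3/4)^{i-j}\le4\bar A+8w.
\]
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:zone}]
If $R_k=N$, all cells are open and the only block is good, so there is nothing to prove. Assume $R_k<N$. The conditioning fixes the open cells and leaves $H_k$ uniform. By (P1) and $X_k\ge(X_k+1)/2$, a given set of $u$ cells misses $H_k$ with probability at most
\[
\big(1-u/(4N^2)\big)^{X_k}\le e^{-\lambda_ku/8}.
\]

Consider disjoint squares of side at least $R_k$, with $U$ cells in total. If all are poor, then their blocks that are not good cover at least $U/2$ cells. By Lemma~\ref{lem:select}, these blocks contain at least $U/6$ open cells, all of which miss $H_k$. A union bound over sets of blocks, together with \eqref{eq:R}, gives
\begin{equation}\label{eq:poor}
\Pr(\text{all are poor})\le2^{U/R_k^2}e^{-\lambda_kU/48}\le e^{-\lambda_kU/50}.
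\end{equation}
For the whole array this is at most $e^{-M_k}$, which is the first assertion.

Suppose that $E_k(Q)$ holds for all $t$ given squares. The zones containing them form a disjoint family $\mathcal Z$ with at least $t4^j$ cells in total, and each of these zones has a poor child. Write $|P|$ for the number of cells of $P$. By \eqref{eq:poor}, a given family has this property with probability at most
\[
\prod_{P\in\mathcal Z}4e^{-\lambda_k|P|/200}\le e^{-t\lambda_k4^j/400}\prod_{P\in\mathcal Z}4e^{-\lambda_k|P|/400}.
\]
Every member of $\mathcal Z$ contains a given square, so there are at most $t$ candidates on each level $j+i$, $i\ge0$. Since $\lambda_k4^j\ge4K$, the last product, summed over all families, is at most
\[
\exp\Big(4t\sum_{i\ge0}e^{-10\cdot4^i}\Big)\le e^t.
\]
The required probability is at most $e^{t-5ty_{kj}/2}\le e^{-2ty_{kj}}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:coarse}]
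We bound exponential moments by conditioning on the contents in their processing order. We use the inequality
\begin{equation}\label{eq:elem}
(e^u-1)e^{-2y}\le ue^{-y}\qquad(0\le u\le y).
\end{equation}

(a) Fix $x$. Let $s_k$ be the side of the zone of $k$ containing $x$, if this zone exists and its side exceeds $\max\{R_k,2^J\}$. Otherwise let $s_k=0$. Then
\[
\sum_{j>J}Z(Q_j(x))\le2\sum_k\alpha_ks_k.
\]
Take $\theta=L/(KB)$. For $j>J$ we have $2^j\ge L$, so $\theta\alpha_k2^j\le L\lambda_k2^j/K\le y_{kj}$. By Lemma~\ref{lem:zone}, \eqref{eq:elem} and \eqref{eq:sum}, the conditional mean of $e^{\theta\alpha_ks_k}$ is at most $1+\theta\alpha_kR_k$. Hence $\E\exp(\theta\sum_k\alpha_ks_k)\le e^{\theta\bar A}$, and
\[
\Pr\Big(\sum_k\alpha_ks_k>\bar A+3KB\Big)\le N^{-3}.
\]
A union bound over the $N^2$ cells proves (a).

(b) Fix a family $\mathcal F$ of $t$ distinct squares of level $j$, and any $\theta>0$. For a cached content with $R_k<2^j$, put $u_k=\theta\alpha_k2^j$. Expand the product
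\[
\prod_{Q\in\mathcal F}e^{u_k\ind_{E_k(Q)}}=\prod_{Q\in\mathcal F}\big(1+(e^{u_k}-1)\ind_{E_k(Q)}\big)
\]
and apply Lemma~\ref{lem:zone} to each term. The conditional mean is at most $(1+(e^{u_k}-1)e^{-2y_{kj}})^t$. If $u_k\le y_{kj}$, this is at most $\exp(tu_ke^{-y_{kj}})$ by \eqref{eq:elem}.

Let $I$ be the set of these contents for which $u_k>y_{kj}$. For them we use the trivial bound $e^{tu_k}$. Put $U=\sum_{k\in I}u_k$. The definition of $\beta$ gives
\[
U^2=\theta^24^j\alpha(I)^2\le K\theta^2\beta^2\sum_{k\in I}y_{kj}\le K\theta^2\beta^2U.
\]
So $U\le K\theta^2\beta^2$, and
\[
\E\exp\Big(\theta\sum_{Q\in\mathcal F}Z(Q)\Big)\le\exp\big(t\theta\mu_j+tK\theta^2\beta^2\big).
\]
For $z>0$, Markov's inequality with $\theta=z/(2K\beta^2)$ now gives
\begin{equation}\label{eq:gauss}
\Pr\big(Z(Q)>\mu_j+z\text{ for all }Q\in\mathcal F\big)\le e^{-tz^2/(4K\beta^2)}.
\end{equation}

Put $T=100\sqrt KF$. By \eqref{eq:gauss} with $t=1$, a given square has $g_0(Q)>T$ with probability at most $N^{-4}$.

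Next fix a square $P$ of level at most $J$ and a depth $1\le i\le J$, and put $t=\lceil2^{i/2}\rceil$. There are at most $4^{it}$ families of $t$ descendants at this depth. For large $N$ we have $i^5\le J^5\le L$, so $4^{it}\le e^{2tL/i^4}$. By \eqref{eq:gauss}, the probability that some such family has $g_0>T/i^2$ throughout is at most
\[
\exp\big((2-2500)tL/i^4\big)\le N^{-4},
\]
because $2^{i/2}\ge i^4/400$ for all $i\ge1$. There are fewer than $2N^2$ squares. Thus (b) fails with probability at most $2(J+1)N^{-2}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:rare}]
We use a comparison due to Hoeffding \cite[Theorem~4]{Hoe}. For a sample of given size from a finite list of reals, the mean of a continuous convex function of the sample sum is no larger without replacement than with replacement.

Fix $x$, and take $\theta=L/(4w)$. For a rare content $k$ and a node $v$, put
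\[
\kappa_k(v)=\sum_{j:\,2^j\le R_k}2^{-j}\ind[v\in Q_j(x)].
\]
Then $Y(x)=\sum_{k\text{ rare}}w_k\sum_{v\in H_k}\kappa_k(v)$. If $j$ is the least level with $v\in Q_j(x)$, then $\kappa_k(v)\le2^{1-j}\le2$. By (P1), a uniformly random node lies in $Q_j(x)$ with probability at most $4^{j+1}/N^2$. For such a node,
\[
\E\kappa_k\le8R_k/N^2,\qquad \E\kappa_k^2\le16(h+1)/N^2.
\]
We have $\theta w_k\le L/4$, so $e^{\theta w_k\kappa_k}\le\sqrt N$. Also $X_kw_k/N^2\le4K\alpha_k$ by \eqref{eq:R}. Using $e^u-1\le u+u^2e^u$, we obtain
\begin{align*}
X_k\E\big(e^{\theta w_k\kappa_k}-1\big)&\le4K\theta\alpha_k\big(8R_k+4(h+1)L\sqrt N\big)\\
&\le36K\theta\alpha_kR_k
\end{align*}
for large $N$, since $R_k\ge N^{3/4}$. Hoeffding's comparison and the independence of the contents give $\E e^{\theta Y(x)}\le e^{36K\theta\bar A}$. Hence $Y(x)>36K\bar A+12w$ has probability at most $N^{-3}$, and we take a union bound over $x$.

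The term of $V$ belonging to $k$ is
\[
\xi_k=\alpha_kR_kM_k=w_kN^2/R_k^3\le wN^{-1/4},
\]
so $\theta\xi_k\le1$. By Lemma~\ref{lem:zone}, the conditional mean of $e^{\theta\xi_k\ind[k\text{ fails}]}$ is at most $1+2\theta\xi_ke^{-M_k}\le e^{2\theta\alpha_kR_k}$. Thus $V>2\bar A+12w$ has probability at most $N^{-3}$.

Finally, a common content has $M_k>\sqrt N$. The expected total popularity of the failed common contents is therefore at most $e^{-\sqrt N}$. By Markov's inequality, this popularity exceeds $N^{-2}$ with probability $O(1/N)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:route}]
Let $P$ be a square of side $\ell$ and level at most $J$. An \emph{obstacle} of $P$ is a descendant $Q$ that lies $i\ge8$ levels below $P$ and has $g(Q)>T/i^2$. Squares above level $J$ have no obstacles. A row or column of $P$ means a line of $\ell$ cells inside $P$. It is \emph{free} if it meets no obstacle of $P$. By sparsity, the number of rows that are not free is at most
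\[
\sum_{i\ge8}2^{i/2}\cdot2^{-i}\ell<\ell/4.
\]
The same bound holds for columns.

Consider a source cell, a destination cell, and their tree path. For each square $P$ on this path, choose a free row of $P$ uniformly at random. For each tree edge on the path, joining $P$ to a child $P'$, choose uniformly a free column of $P$ that meets $P'$. If $P$ has side $\ell$, there are at least $\ell/4$ such columns.

The chosen column meets the chosen rows of both $P$ and $P'$. The only row of a square of level zero is the cell itself. So the union of the chosen lines is connected and contains both endpoints. Take a simple path inside this union, and split the traffic according to the law of this random path. If the highest square on the tree path has side $\ell$, the union has at most $8\ell$ cells.

A square $P$ of side $\ell$ supplies one row and at most two columns to a given path. A cell $x\in P$ lies on one of them with probability at most $4/(3\ell)+8/\ell\le10/\ell$. This probability is zero unless $x$ lies on a free line of $P$. Let $\mathcal J(x)$ be the set of levels $j$ for which $x$ lies on a free line of $Q_j(x)$. Then
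\[
\mathrm{load}(x)\le10\sum_{j\in\mathcal J(x)}(f+g)(Q_j(x)).
\]

Let $j^*$ be the largest element of $\mathcal J(x)$ that is at most $J$. It exists because $0\in\mathcal J(x)$. The cell $x$ lies in no obstacle of $Q_{j^*}(x)$, so $g(Q_{j^*-i}(x))\le T/i^2$ for $8\le i\le j^*$. Since $g\le T$ everywhere and $g$ vanishes above level $J$,
\[
\sum_{j\in\mathcal J(x)}g(Q_j(x))\le8T+\sum_{i\ge8}\frac{T}{i^2}\le9T.
\]
This gives the stated load.
\end{IEEEproof}

\end{document}
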